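\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem*{rem*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ct}{\mathrm{c}_t}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Demand Limits for Refrigeration Scheduling with Peak Pricing, and the Cost of Learning Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peak charges make the optimal control of an industrial refrigeration system depend on the running peak in a complicated way. This work determines what that dependence is worth over a long billing period, and what is lost when the heat load must be learned. We use the inventory model of Konda et al., with any setup cost and periodic time-of-use prices. We assume peak prices proportional to the horizon $T$, periodic convex temperature penalties of superlinear power growth, and independent loads with periodic, smooth, positive, light-tailed densities. If the load distribution is known, a policy that fixes its demand limits in advance and never reads the running peaks is optimal up to an additive constant independent of $T$. This holds for any number of overlapping periodic peak windows. If there is one peak charge and the loads come from an exponential family with unknown parameter, the best achievable value of $\limsup \mathrm{regret}/T^{1/3}$ is exactly $\kappa(p^2H\sigma^4)^{1/3}$, for almost every parameter and peak price. Here $p$ is the peak price per period, $H$ is the curvature of the average cost in the limit, $\sigma^2$ is the asymptotic variance of an efficient estimate of the best limit, and $\kappa$ is a universal positive constant defined by a Brownian stopping problem.
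\end{abstract}

\section{Introduction}
\label{sec:int}

Industrial refrigeration is a large consumer of electricity, and an unusually flexible one. A facility can cool ahead of need and coast on its thermal mass, so its bill depends on the control algorithm as well as on the equipment. Inventory control provides a natural language for this flexibility, with stored cold in the role of stock \cite{konda,shah,lchen}.

The right algorithm depends on the rate structure. Under \emph{time-of-use} (TOU) prices and a setup cost, threshold policies are optimal \cite{scarf}. Under \emph{peak pricing}, the facility also pays for its largest load in the billing period. Konda et al.\ \cite{konda} added this charge to the inventory model and showed that threshold policies lose their optimality. With no setup cost, they gave a partial description of the optimal policy as a function of temperature, time and running peak. They also tuned several simple policies on facility data. This leaves two design questions. Is some simple policy provably close to optimal? And how should it be tuned while the load is still being learned, given that a peak cannot be taken back?

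\vspace{4pt}
\noindent\textbf{Case Study.} The tariff described in \cite{konda} has three TOU windows, a peak charge for each, and a fourth charge on the overall monthly peak. Its dynamic program therefore carries four running peaks along with the temperature. The simulation in \cite{konda} uses one charge, with price $P=30$ over about $60$ periods, against a unit energy price of $1$. The peak charge is thus comparable to the whole energy bill. We keep this feature as the horizon $T$ grows by taking $P=pT$.
\vspace{4pt}

Earlier treatments of peak charges augment the state with the running peak \cite{jones,risbeck,carmona}, or bound competitive ratios on adversarial inputs \cite{bibbens}. A peak that has been paid for acts as a capacity, which connects the problem to joint capacity and production planning \cite{angelus}. For a fixed capacity, capped threshold policies are optimal without setup costs \cite{fz}. With setup costs only partial structure is available \cite{chenlam,rossi}. On the learning side, regret bounds are known for inventory and storage problems with additive costs \cite{besbes,asgari}, for capacity investment \cite{qi}, and for bandits with monotone actions \cite{nchen}. To our knowledge, none of this work gives a bounded optimality gap or the optimal regret under a peak charge.

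We answer both questions for long horizons, assuming periodic data, superlinear convex penalties and independent loads with smooth positive densities and light tails. Theorem~\ref{thm:known} treats a known load distribution, with any setup cost and any number of overlapping peak charges. It shows that fixed demand limits lose only $O(1)$ on a bill of order $T$. Theorem~\ref{thm:learn} treats one peak charge and an exponential family of loads, learned within the billing period. For almost every instance, it identifies the optimal coefficient of $T^{1/3}$ in the regret. The coefficient is positive exactly when the best limit is sensitive to the parameter to first order, which we verify for a standard case in Example~\ref{ex:gamma}. It is approached by raising the limit along lower confidence bounds and freezing it after order $T^{2/3}$ periods.

The exponent has a simple explanation. Holding the limit one standard error too low until time $n$ costs about $\sqrt n$, because the higher peak is billed for the whole month anyway. Committing at time $n$ costs about $T/n$. The two balance at $n=T^{2/3}$.

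Several tools are borrowed. The band in the proof of Proposition~\ref{prop:cap} is a version of the X--Y band of \cite{chenlam}, and the contraction argument follows \cite{hm,shen}. Viewing an irreversible decision as one stopping time per level is classical \cite{pindyck}. The stopping problem that results is a one-sided relative of Anscombe's \cite{anscombe}. The lower bound uses Le Cam's limit experiments and his treatment of superefficiency \cite{vdv}; see \cite{hirano} for sequential versions.

\section{Peak Pricing Model}
\label{sec:model}

The temperature starts at a fixed $x_1$ and evolves as
\[
x_{t+1}=x_t-u_t+q_t,\qquad t=1,\dots,T,
\]
where the cooling $u_t\ge0$ is chosen before the heat load $q_t\ge0$ is seen. The stage cost is
\[
\ct(x,u)=K\one_{\{u>0\}}+a_tu+\E\,h_t(x-u+q_t),
\]
with setup cost $K\ge0$, TOU price $a_t\ge0$ and penalty $h_t$. A day has $m$ periods, and all data are $m$-periodic in $t$.

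The tariff has $k$ periodic windows $\cW_1,\dots,\cW_k$, which may overlap and which together cover all periods. Let $y_t^j$ be the largest $u_s$ with $s\le t$ and $s\in\cW_j$, or $0$ if there is none. For prices $p\in(0,\infty)^k$, the cost of a policy $\pi$ is
\[
J_T(\pi)=\E\Big[\sum_{t=1}^T\ct(x_t,u_t)+T\,p\cdot y_T\Big].
\]
A policy may use $T$, the cost data, all past loads and an independent random seed. The case $k=1$ is the model of \cite{konda} with $P=pT$ and initial peak $0$.

The load distribution is indexed by $\theta$ in an open set $\Theta\subset\R^d$. We write $\jb x=1+|x|$ and make the following assumptions.
\begin{itemize}
\item[(A1)] Each $h_t\ge0$ is convex with a minimum at $0$. For some $r>1$, the ratio $h_t(x)/|x|^r$ lies between two positive constants for large $|x|$.
\item[(A2)] The loads are independent. The density $f_t(q;\theta)$ of $q_t$ vanishes for $q<0$, and is positive and continuous on $(0,\infty)\times\Theta$. Locally in $\theta$, for some $\eta_0>0$, the map $(\theta,s)\mapsto f_t(\,\cdot-s;\theta)$ is $C^2$ with values in $L^1(e^{\eta_0|q|}dq)$.
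\item[(A3)] The vector $\mathbf q$ of one day's loads follows a minimal exponential family, with density $f_0(\mathbf q)\exp(\theta\cdot\phi(\mathbf q)-\Psi(\theta))$.
\end{itemize}
Assumptions (A1) and (A2) are in force throughout, and (A3) is used only in Section~\ref{sec:learn}. The asymmetric quadratic penalty of \cite{konda} satisfies (A1). Gamma loads with shapes above $2$ satisfy (A2) and (A3), and each period of the day may have its own unknown shape and rate.

Let $J_T^*$ be the infimum of $J_T$ over all policies when $\theta$ is known. The \emph{regret} of $\pi$ is $\Reg_T=J_T(\pi)-J_T^*$. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $T$, $t$ or $x$.

\section{Near-Optimal Policy Characterizations}
\label{sec:policy}

We begin by replacing the peak charges with periodic caps $u_t\le z_t$, where $z\in\R_{\ge0}^m$. Let $\bar z=\sum_{t=1}^mz_t$, and let $\mu=\mu(\theta)$ be the mean daily load. The pair $(\theta,z)$ is \emph{stable} if $\bar z>\mu$. A \emph{rule} is a periodic family of measurable maps $\alpha_t:\R\to[0,1]$, and it sets $u_t=z_t\alpha_t(x_t)$. Optimal rules may be complicated when $K>0$, but we need only the following estimates.

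\begin{prop}
\label{prop:cap}
For each stable pair there are a number $g$ and periodic functions $v_t$ with
\begin{equation}
\label{eq:acoe}
g+v_t(x)=\min_{0\le u\le z_t}\big\{\ct(x,u)+\E\,v_{t+1}(x-u+q_t)\big\}.
\end{equation}
Parts (a)--(c) hold uniformly on a neighborhood of any stable pair.
\begin{itemize}
\item[(a)] We have $0\le g\le C$ and $c\jb x^{r+1}-C\le v_t(x)\le C\jb x^{r+1}$. Also $|v_t(x)-v_t(x')|\le C\jb{x-x'}(\jb x+\jb{x'})^r$.
\item[(b)] Replacing $z$ by $z'$ changes $g$ by at most $C|z-z'|$, and $v_t(x)$ by at most $C|z-z'|\jb x^{r+2}$.
\item[(c)] Suppose all caps are positive. There is a class $\cA$ of rules, common to the neighborhood, that contains every rule attaining the minimum in \eqref{eq:acoe}. Each $\alpha\in\cA$ has a solution $(g^\alpha,v^\alpha)$ of \eqref{eq:acoe} with $u=z_t\alpha_t(x)$ in place of the minimum. It satisfies $|v^\alpha_t(x)|\le C\jb x^{r+1}$, the $C^2$ norm of $g^\alpha$ in $(\theta,z)$ is at most $C$, and $g=\min_{\alpha\in\cA}g^\alpha$. For some $\eta>0$ and $\rho_0<1$, the function $\cV(x)=\cosh\eta x$ satisfies, under every rule in $\cA$,
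\begin{equation}
\label{eq:drift}
\E[\cV(x_{m+1})\mid x_1=x]\le\rho_0\cV(x)+C_0.
\end{equation}
\item[(d)] We have $g\ge c/(\bar z-\mu)-C$, with constants independent of $z$ and locally uniform in $\theta$.
\end{itemize}
\end{prop}

\begin{proof}
Fix a stable pair, and call $t$ \emph{active} if its cap is positive at this pair. Put $\check z_t=z_t$ for active $t$ and $\check z_t=0$ otherwise. On a small neighborhood there is $\epsilon>0$ such that $z_t\ge\epsilon$ for active $t$ and $\sum_{t=1}^m\check z_t\ge\mu+\epsilon$.

\emph{Increments.} Let $h_t'$ be the right derivative, let $\bar a=\max_t a_t$, and define
\[
\omega_t^+(x)=\sum_{s\ge t}\E\Big[h_s'\Big(x+\sum_{i=t}^s(q_i-\check z_i)\Big)^+\Big],\qquad
\omega_t^-(x)=\sum_{s\ge t}\E\Big[h_s'\Big(x+\sum_{i=t}^sq_i\Big)^-\Big].
\]
By (A1), $|h_s'(x)|\le C\jb x^{r-1}$. The first walk drifts down, the second drifts up, and both have exponential moments. Hence the term indexed by $s$ is at most $C\min\{\jb{x^\pm}^{r-1},e^{Cx^\pm-c(s-t)}\}$, and $\omega_t^\pm(x)\le C\jb{x^\pm}^r$. Also $\omega_t^-=0$ on $[0,\infty)$.

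For now let $v_t$ be the optimal cost-to-go of a finite-horizon capped problem with zero terminal cost. We claim that for $0<\delta\le\epsilon$,
\begin{equation}
\label{eq:incr}
-\delta\,\omega_t^-(x-\delta)\le v_t(x)-v_t(x-\delta)\le K+\delta\big(\bar a+\omega_t^+(x)\big).
\end{equation}
This holds at the terminal time. Assume it at $t+1$, and put $Q_t(w)=\E[(h_t+v_{t+1})(w+q_t)]$. Convexity of $h_t$ gives
\begin{equation}
\label{eq:Q}
\delta\,\E\big[(h_t'-\omega_{t+1}^-)(w-\delta+q_t)\big]\le Q_t(w)-Q_t(w-\delta)\le K+\delta\big(\bar a+\E\big[(h_t'+\omega_{t+1}^+)(w+q_t)\big]\big).
\end{equation}
The left side is at least $-\delta\omega_t^-(w-\delta)$. The right side is at most $K+\delta(\bar a+\omega_t^+(x))$ whenever $w\le x-\check z_t$.

For the lower bound in \eqref{eq:incr}, let $u$ be optimal at $x$, and use $(u-\delta)^+$ at $x-\delta$. This costs no more to run. Either the two temperatures meet, or \eqref{eq:Q} applies to $x-u$ and $x-\delta$.

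For the upper bound, let $u'$ be optimal at $x-\delta$. If $t$ is inactive, use $u'$ at $x$ and apply \eqref{eq:Q}. If $t$ is active and $u'+\delta\le z_t$, use $u'+\delta$. The temperatures then meet at an extra cost of at most $K+\bar a\delta$. In the remaining case $u'>z_t-\delta\ge0$, so using $z_t$ needs no extra setup. It leaves a gap $\delta'\le\delta$ at an extra cost of at most $\bar a(\delta-\delta')$, and \eqref{eq:Q} applies with $\delta'$. This proves \eqref{eq:incr}.

\emph{A band.} Sum \eqref{eq:Q} over steps of length at most $\epsilon$. For active $t$, $x\ge z_t$ and $u<z_t$, we get
\[
Q_t(x-u)-Q_t(x-z_t)\ge(z_t-u)\,h_t'(x-z_t),
\]
while running at $z_t$ rather than $u$ costs at most $(z_t-u)(\bar a+K/\epsilon)$ more. For any $t$ and $u>0$, we get
\[
Q_t(x)-Q_t(x-u)\le K+u\big(K/\epsilon+\bar a+\E[(h_t'+\omega_{t+1}^+)(x+q_t)]\big).
\]
Since $h_t'(x)\to\pm\infty$ as $x\to\pm\infty$, there is an $M$ such that every optimal decision is $0$ for $x<-M$, and is $z_t$ for $x>M$ and active $t$. Let $\cA$ be the class of rules with $\alpha_t=0$ and $\alpha_t=1$ in these two cases. We charge a rule the setup cost whenever $\alpha_t>0$, even if $z_t=0$. This does not change any optimal cost.

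\emph{Contraction.} Run a rule in $\cA$ for one day, from $x$, with total load $\bar q$. The final temperature $x'$ satisfies
\[
\min\{x+\bar q,\,-M-\bar z\}\le x'\le\max\Big\{x+\bar q-\sum_{t=1}^m\check z_t,\;M+\bar q\Big\}.
\]
This gives \eqref{eq:drift} for small $\eta\le\eta_0$. If $|x|\le R$, the density of $x'$ is bounded below on $[R+m+1,R+m+2]$, uniformly over $\cA$. To see this, condition on the first $m-1$ loads being at most $1$ and use the positivity of $f_m$.

We now use a theorem of Hairer and Mattingly \cite{hm}. Suppose a Markov kernel $\Pi$ satisfies \eqref{eq:drift}, and that $\Pi(x,\cdot)$ dominates a fixed nonzero measure whenever $\cV(x)\le C_1$, where $C_1>2C_0/(1-\rho_0)$. Then $\Pi$ has an invariant law that integrates $\cV$, and
\[
\|\Pi F\|\le\rho\|F\|,\qquad \|F\|=\inf_{b\in\R}\sup_x\frac{|F(x)-b|}{1+\beta\cV(x)}.
\]
Here $\beta>0$ and $\rho<1$ depend only on $\rho_0,C_0,C_1$ and the mass of that measure.

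Let $\Pi^\alpha$ and $\mathrm c^\alpha$ be the one-day kernel and cost of a rule, and let $\cB F=\min_{\alpha\in\cA}(\mathrm c^\alpha+\Pi^\alpha F)$. The minimum is attained by backward induction, because (A2) makes expectations continuous in $x-u$. If $\alpha$ and $\alpha'$ attain $\cB F$ and $\cB F'$, then
\[
\Pi^\alpha(F-F')\le\cB F-\cB F'\le\Pi^{\alpha'}(F-F').
\]
So $\cB F-\cB F'=\Pi(F-F')$ for a state-dependent mixture $\Pi$ of the two kernels. The theorem applies to $\Pi$ with the same constants, and $\cB$ is a contraction modulo constants.

The finite-horizon values are $\cB^n0$. Normalized to vanish at $0$, they converge to a function $v_1$ with $\cB v_1=v_1+mg$. This limit does not depend on the neighborhood chosen. Define the other $v_t$ by backward recursion over one day, subtracting $g$ at each step. The bounds \eqref{eq:incr} and \eqref{eq:Q} pass to the limit. Hence so does the band, and \eqref{eq:acoe} holds with the unrestricted minimum.

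\emph{Part (a).} The increment bound and the upper bounds follow from \eqref{eq:incr} and \eqref{eq:acoe}, and $g\ge0$ because $g$ is a long-run average cost. Also, \eqref{eq:incr} gives $v_t(x)\ge-C\jb x$. For large $|x|$, iterate \eqref{eq:acoe} for $\lfloor c|x|\rfloor$ periods, with $c$ so small that the mean temperature stays within $|x|/2$ of $x$. By Jensen's inequality each period costs at least a constant times $|x|^r$. This gives the lower bound on $v_t$.

\emph{Part (b).} The one-period kernel of a rule is
\begin{equation}
\label{eq:kernel}
F\mapsto\int F(x+w)\,f_t(w+z_t\alpha_t(x);\theta)\,dw.
\end{equation}
Let $(g',v')$ correspond to $z'$. By \eqref{eq:kernel} and (A2), $\cB v_1'=v_1'+mg'+e$ with $|e(x)|\le C|z-z'|\jb x^{r+1}$. Contraction gives $\|v_1'-v_1\|\le C|z-z'|$. After $n$ days under any capped policy, the mean of $\jb{x_{nm+1}}^{r+1}$ is at most $C(\jb x+n)^{r+1}$. Therefore
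\[
\|\cB^nv_1'-v_1\|\le C\rho^n|z-z'|,\qquad |\cB^nv_1'(x)-v_1'(x)-nmg'|\le C|z-z'|\,n(\jb x+n)^{r+1}.
\]
Take $n=\lceil C\jb x\rceil$, so that $\rho^n\cV(x)\le1$, and subtract the values at $x$ and at $0$. This proves (b) for $v_1$. The claims for $g$ and the other $v_t$ follow from \eqref{eq:acoe}.

\emph{Part (c).} Work in the supremum norm weighted by $\cV$. By contraction, the map $(b,F)\mapsto mb+F-\Pi^\alpha F$, restricted to $F(0)=0$, has a uniformly bounded inverse. Let $(g^\alpha,v_1^\alpha)$ be the preimage of $\mathrm c^\alpha$. By \eqref{eq:kernel} and (A2), $\Pi^\alpha$ and $\mathrm c^\alpha$ are $C^2$ in $(\theta,z)$ with bounds uniform in $\alpha$, and hence so is $g^\alpha$. Moreover,
\[
v_1^\alpha(x)=\sum_{n\ge0}\big[(\Pi^\alpha)^n\mathrm c^\alpha(x)-(\Pi^\alpha)^n\mathrm c^\alpha(0)\big].
\]
The $n$th term is at most $C\min\{\rho^n\cV(x),(\jb x+n)^r\}$ in absolute value, which gives the growth bound. Finally, \eqref{eq:acoe} gives $g\le g^\alpha$, with equality for a minimizing rule.

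\emph{Part (d).} Start an optimal rule in its invariant law. Then $mg\ge\E h_m(x_{m+1})\ge\E|x_1|-C$. For every $n$,
\[
2\E|x_1|\ge\E(x_{nm+1}-x_1)^+\ge\E\Big(\sum_{t\le nm}q_t-n\bar z\Big)^+\ge c\sqrt n-n(\bar z-\mu).
\]
The last step uses the second and fourth moments of the loads. Optimizing over $n$ gives (d).
\end{proof}

A vector of \emph{demand limits} $y\in\R_{\ge0}^k$ induces the caps $z_t(y)=\min\{y^j:t\in\cW_j\}$. Let $g(\theta,y)$ be the resulting average cost, with $g=\infty$ if the caps are unstable. Define
\[
G(\theta,y)=g(\theta,y)+p\cdot y,\qquad \Gamma(\theta)=\min_yG(\theta,y),\qquad \Delta_\theta(y)=\min\{G(\theta,y)-\Gamma(\theta),\,1\}.
\]
The minimum is attained, by parts (b) and (d).

The next proposition drives both theorems. It shows that an arbitrary policy pays for two things: time spent with the wrong running peak, and peak that is billed but set late. The difficulty is that raising the peak is very valuable when the facility is very warm, and an arbitrary policy may let it become so. We handle this by flattening $v_t$ gently.

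\begin{prop}
\label{prop:dec}
For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, locally uniform in $\theta$, such that every policy and every $T$ satisfy
\begin{equation}
\label{eq:dec}
J_T(\pi)-T\Gamma\ \ge\ \E\sum_{t=1}^T\Delta_\theta(y_t)+(1-\varepsilon)\,\E\sum_{t=1}^Tp\cdot(y_T-y_t)-C_\varepsilon .
\end{equation}
\end{prop}

\begin{proof}
We may assume $J_T(\pi)<\infty$. Call $y$ \emph{small} if $p\cdot y\le\Gamma+2$, and \emph{large} otherwise. By Proposition~\ref{prop:cap}(d), choose $\delta>0$ such that $g\ge\Gamma+1$ whenever $\bar z=\mu+\delta$. For small $y$, let $\tilde z(y)$ be obtained by adding $(\mu+\delta-\bar z(y))^+/m$ to every coordinate of $z(y)$, and let $\tilde g(y)$ be its average cost. Then
\begin{equation}
\label{eq:clamp}
\tilde g(y)+p\cdot y\ge\Gamma+\Delta_\theta(y).
\end{equation}
The map $\tilde z$ is Lipschitz and takes values in a compact convex set of stable caps. Proposition~\ref{prop:cap}(a) and (b) hold uniformly on this set. After adding one constant to all the $v_t$, we have $v_t(x)\ge c\jb x^{r+1}$ there.

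For $B\ge1$, put $\chi_B(s)=\min\{s/B,1\}^8$ and $\psi_B(s)=\int_0^s(1-\chi_B)$, so that $0\le\psi_B\le B$. We claim that for caps in this set, $u\le z_t$, and $B,B'\ge1$ with $|B-B'|\le1$,
\begin{equation}
\label{eq:flat}
\ct(x,u)+\E\,\psi_{B'}\big(v_{t+1}(x-u+q_t)\big)\ge g+\psi_B(v_t(x))-CB^{-8}.
\end{equation}
Write $s=v_t(x)$, $\chi=\chi_B(s)$ and $\xi=v_{t+1}(x-u+q_t)-s$. By \eqref{eq:acoe} and Proposition~\ref{prop:cap}(a), we have $\E\xi\ge g-\ct(x,u)$ and $\E|\xi|^i\le C\jb x^{ri}$ for $i\le9$. For all $w\ge0$,
\[
|\chi_B(w)-\chi|\le\chi\big[(1+|w-s|/s)^8-1\big].
\]
Since $s\ge c\jb x^{r+1}$, it follows that
\[
\E\psi_B(s+\xi)\ge\psi_B(s)+(1-\chi)\E\xi-C\chi\jb x^{r-1},\qquad \E\chi_B(s+\xi)\le C\chi .
\]
Also $0\le\partial_B\psi_B\le\chi_B$ and $B'\ge B/2$, so $\psi_{B'}\ge\psi_B-2^8\chi_B$. The left side of \eqref{eq:flat} is therefore at least
\[
g+\psi_B(s)+\chi\big[\ct(x,u)-g-C\jb x^{r-1}\big].
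\]
As $\ct(x,u)\ge c|x|^r-C$, the bracket is nonnegative outside a bounded set of $x$. On that set $\chi\le CB^{-8}$. This proves \eqref{eq:flat}.

Now take $B_t=\min\{t,T+2-t\}^{1/4}$, so that $\sum_tB_t^{-8}\le C$ and $B_{T+1}=1$. For small $y$, let $U_t(x,y)=\psi_{B_t}(v_t(x))$, computed with the caps $\tilde z(y)$. For large $y$, put $U_t=0$ and $\tilde g=0$. The vector $y_t$ is known before $q_t$, and $u_t\le z_t(y_t)$. We may therefore sum \eqref{eq:flat} along the trajectory, using $\ct\ge0$ when $y_t$ is large:
\begin{equation}
\label{eq:sum}
\E\sum_{t=1}^T\ct(x_t,u_t)\ge\E\sum_{t=1}^T\tilde g(y_t)-\E\sum_{t=2}^T\big[U_t(x_t,y_{t-1})-U_t(x_t,y_t)\big]-C.
\end{equation}

Suppose $y_t$ is small. The bracket vanishes unless one of the two values of $v_t(x_t)$ is below $B_t$, and in that case $\jb{x_t}^{r+1}\le CB_t$. By Proposition~\ref{prop:cap}(b), the bracket is at most
\[
CB_t^2\,|y_t-y_{t-1}|\le\big(\varepsilon(t-1)+C_\varepsilon\big)\,p\cdot(y_t-y_{t-1}).
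\]
Since $\sum_t(t-1)(y_t-y_{t-1})=\sum_t(y_T-y_t)$, these terms total at most $\varepsilon\sum_tp\cdot(y_T-y_t)+C_\varepsilon(\Gamma+2)$.

At the first $t$ with $y_t$ large, the bracket is at most $B_t\le T+2-t$, and afterwards it is zero. In each of the last $T+1-t$ periods, \eqref{eq:clamp} then holds with a surplus of at least $1$. This pays for the bracket up to $1$.

Finally, add $Tp\cdot y_T=\sum_tp\cdot y_t+\sum_tp\cdot(y_T-y_t)$ to \eqref{eq:sum} and apply \eqref{eq:clamp}.
\end{proof}

\begin{thm}
\label{thm:known}
Assume (A1) and (A2), with any $K\ge0$, any periodic TOU prices and any number of windows. Let $y^*$ minimize $G(\theta,\cdot)$, and let $\pi^\circ$ be a periodic rule attaining the minimum in \eqref{eq:acoe} for the caps $z(y^*)$. There is a constant $C$, locally uniform in $\theta$, such that for all $T$,
\[
T\Gamma-C\le J_T^*\le J_T(\pi^\circ)\le T\Gamma+C .
\]
The policy $\pi^\circ$ uses only the temperature and the time of day. If $K=0$, it can be taken to be $u_t=\min\{z_t(y^*),(x_t-S_t)^+\}$ with periodic thresholds $S_t$.
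\end{thm}

\begin{proof}
The first inequality follows from Proposition~\ref{prop:dec}. Under $\pi^\circ$ we have $y_T\le y^*$. Summing \eqref{eq:acoe} gives $J_T(\pi^\circ)\le T\Gamma+v_1(x_1)-\E v_{T+1}(x_{T+1})$, and $v$ is bounded below. The constant is locally uniform because, by Proposition~\ref{prop:cap}(d), the minimizers stay in a compact set of stable pairs. If $K=0$, the finite-horizon values are convex, and so are their limits. We can then take $S_t$ to minimize $Q_t(w)-a_tw$.
\end{proof}

\begin{rem*}
The limit is essential. Under an uncapped periodic $(s,S)$ policy, unbounded loads force the peak to infinity, so $J_T/T\to\infty$. The results also describe the exact optimum. By \eqref{eq:dec}, any policy within a constant of $J_T^*$ satisfies $\E\,p\cdot(y_T-y_t)\le C/t$ for all $t\le T$. Its peaks are thus essentially set at the start of the billing period.
\end{rem*}

\section{Data-Driven Policy Designs}
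\label{sec:learn}

A controller that does not know $\theta$ cannot safely set its peak at the start. We now compute what this costs. Throughout this section $k=1$, so that $z_t=y$ for all $t$, and (A3) holds. The setup cost and TOU prices remain arbitrary.

Call $(\theta,p)$ \emph{regular} if $G(\theta,\cdot)$ has a unique minimizer $y^*$, the function $g$ has a joint second-order Taylor expansion at $(\theta,y^*)$, and its coefficient $H=g_{yy}$ is positive. At such a pair, put
\[
D=-g_{\theta y}/H,\qquad I=\nabla^2\Psi(\theta)/m,\qquad \sigma^2=D^\top I^{-1}D .
\]
Here $I$ is the Fisher information per period. Although $g$ need not be convex or smooth when $K>0$, regularity is automatic for almost every instance.

\begin{prop}
\label{prop:reg}
Almost every $(\theta,p)\in\Theta\times(0,\infty)$ is regular. At a regular pair, let $y^*(\theta')$ be the smallest minimizer of $G(\theta',\cdot)$, and let $\alpha$ be any rule attaining \eqref{eq:acoe} at $(\theta',y)$. As $(\theta',y)\to(\theta,y^*)$,
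\begin{align}
y^*(\theta')&=y^*+D\cdot(\theta'-\theta)+o(|\theta'-\theta|),\label{eq:ystar}\\
G(\theta',y)-\Gamma(\theta')&=\tfrac H2\big(y-y^*-D\cdot(\theta'-\theta)\big)^2+o\big(|y-y^*|^2+|\theta'-\theta|^2\big),\label{eq:quad}\\
g^\alpha(\theta,y)+py-\Gamma(\theta)&\le\big(\tfrac H2+o(1)\big)(y-y^*)^2+C|\theta'-\theta|^2.\label{eq:plug}
\end{align}
Outside any neighborhood of $y^*$, $\Delta_{\theta'}$ is bounded away from $0$ for $\theta'$ near $\theta$.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:cap}(c), $g$ is locally a concave function plus a quadratic. Alexandrov's theorem \cite{evans} states that such a function has a second-order expansion almost everywhere. So for almost every $\theta$, it has one at $(\theta,y)$ for almost every stable $y$. Fix such a $\theta$. The minimizers of $g+py$ are monotone in $p$. Hence, for almost every $p$, the minimizer is unique and has a finite derivative in $p$.

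Let $y_1$ minimize $g+p_1y$. Near $y_1$, the function $g$ lies above a line of slope $-p_1$ and below some $g^\alpha$, and both touch it at $y_1$. Thus $g(y)\le g(y_1)-p_1(y-y_1)+C(y-y_1)^2$, and $y_1$ determines $p_1$. If a nearby $y_2$ minimizes $g+p_2y$, then
\[
g(y)\ge g(y_2)-p_2(y-y_2)\ge g(y_1)-p_1(y_2-y_1)-p_2(y-y_2).
\]
Taking $y=y_2\pm|y_2-y_1|$ gives $|p_1-p_2|\le4C|y_1-y_2|$. The map from minimizers to prices is therefore locally Lipschitz. So the null set of $y$ with no expansion accounts for a null set of prices. If an expansion exists at $y_1$ with $H=0$, the same argument gives $|p_1-p_2|=o(|y_1-y_2|)$, which rules out a finite derivative at $p_1$. The regular pairs form a Borel set, so the first claim follows from Fubini's theorem.

The last claim follows from continuity, uniqueness of $y^*$ and Proposition~\ref{prop:cap}(d). It gives $y^*(\theta')\to y^*$. Completing the square in the expansion of $G$ then gives \eqref{eq:ystar} and \eqref{eq:quad}. For \eqref{eq:plug}, use the $C^2$ bound on $g^\alpha$, the inequality $g^\alpha\ge g$, and equality at $(\theta',y)$:
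\[
g^\alpha(\theta,y)\le2g(\theta',y)-g(2\theta'-\theta,y)+C|\theta'-\theta|^2.
\]
Now insert the expansion of $g$. All terms of first order in $\theta'-\theta$ cancel, including the mixed term.
\end{proof}

We next define the universal constant. Consider one thin slice of peak, which is worth buying if an unknown number $\nu$ is positive. Under $\Prob_\nu$ we observe $X_s=\nu s+W_s$, where $W$ is a standard Brownian motion. We buy the slice at a stopping time $\tau$ of $X$, or never if $\tau=\infty$. Set
\begin{equation}
\label{eq:kappa}
\ell(\tau,\nu)=(\tau+\nu^-)\one_{\{\tau<\infty\}}+\nu^+\one_{\{\tau=\infty\}},\qquad
\kappa=\inf_\tau\int_\R\E_\nu\,\ell(\tau,\nu)\,d\nu .
\end{equation}
Delay is charged only if the slice is eventually bought.

We approximate $\kappa$ from both sides. A \emph{schedule} $\cS$ is a set of pairs $(s,b)$, each a review time and a margin. It consists of the pairs $(s,s^{-2/3})$ with $s=2^{-i}$, $i\ge i_0$, and finitely many other pairs in $(0,\infty)\times\R$. For $\lambda\in[0,1]$, put
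\[
Y_s=\max\{\lambda W_{s'}/s'-b:\ (s',b)\in\cS,\ s'\le s\},\qquad
\Lambda_\lambda(\cS)=\E\Big[\tfrac12Y_\infty^2+\int_0^\infty(Y_\infty-Y_s)\,ds\Big].
\]
This is finite, because $\sum_{\cS}\E[((\lambda W_s/s-b)^+)^2]<\infty$ and $\E Y_s\ge-(s/2)^{-2/3}$ for small $s$.

For a \emph{grid} $0=s_0<s_1<\dots<s_N$, let $\underline\ell(\tau,\nu)=s_{j-1}+\nu^-$ if $j\ge1$ is the first index with $\tau\le s_j$. Let $\underline\ell(\tau,\nu)=\min\{\nu^+,s_N\}$ if $\tau>s_N$. Then $\underline\ell\le\ell$. A \emph{grid test} decides whether to stop at $s_j$ from $X_{s_1},\dots,X_{s_j}$ and independent randomization. Let $\underline\kappa_R$ be the infimum of $\int_{-R}^R\E_\nu\underline\ell\,d\nu$ over grid tests.

\begin{prop}
\label{prop:kappa}
We have $0.41<\kappa<\infty$. Moreover $\kappa=\inf_\cS\Lambda_1(\cS)=\sup\underline\kappa_R$, where the supremum is over grids and $R<\infty$.
\end{prop}

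\begin{proof}
Let $\mathcal N$ be standard normal. For $\nu>0$, the Neyman--Pearson lemma at time $\nu$ gives
\[
\E_\nu\ell(\tau,\nu)+\E_{-\nu}\ell(\tau,-\nu)\ge\nu\big[\Prob_\nu(\tau>\nu)+\Prob_{-\nu}(\tau\le\nu)\big]\ge2\nu\,\Prob(\mathcal N>\nu^{3/2}).
\]
Integrating gives $\kappa\ge\E(\mathcal N^+)^{4/3}>0.41$.

Given a schedule, let $\tau$ be the first review with $X_s/s>b$. Then $\tau\le s$ exactly when $Y_s>-\nu$, with $\lambda=1$. Integrating over $\nu$ shows that $\int\E_\nu\ell\,d\nu=\Lambda_1(\cS)$. Also, any stopping time induces a grid test, with the Brownian bridges between grid points as randomization. Hence $\underline\kappa_R\le\kappa\le\Lambda_1(\cS)<\infty$. It remains to close the gap.

Fix a grid and write $\xi_j=X_{s_j}/s_j$. First, $\underline\kappa_R\to\underline\kappa_\infty$ as $R\to\infty$. Indeed, modify any test so that it stops at $s_1$ if $\xi_1>R/2$ and never stops if $\xi_1<-R/2$. By Gaussian tails, its integrated loss on $\{|\xi_1|>R/2\}$ and on $\{|\xi_1|\le R/2,\,|\nu|>R\}$ tends to $0$, uniformly over tests.

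Second, $\underline\kappa_\infty$ is attained by thresholds. Under the measure $d\nu\,\Prob_\nu$, the sequence $\xi_j$ has independent centered Gaussian increments, and the conditional law of $\nu$ at stage $j$ is $N(\xi_j,1/s_j)$. Stopping at stage $j$ rather than never saves $r_j(\xi_j)=\E[\min\{\nu,s_N\}\mid\xi_j]-s_{j-1}$. Let $F_j$ be the optimal saving from stage $j$ onward, minus $r_j$. Then
\[
F_N=(-r_N)^+,\qquad F_j(\xi_j)=\big(\E[F_{j+1}(\xi_{j+1})\mid\xi_j]-(s_j-s_{j-1})\big)^+.
\]
By induction, $F_j$ is nonincreasing, tends to $\infty$ at $-\infty$, and vanishes for large arguments. So an optimal test $\tau^\circ$ stops at the first $s_j$ with $\xi_j>b_j$, for some finite $b_j$.

Now fix $\varepsilon>0$. Take $s_1=2^{-i_0}$ and $s_j=(1+\varepsilon)s_{j-1}$ for $j\ge2$. Let $\cS$ consist of the dyadic pairs and the pairs $(s_j,b_j)$. Its stopping time is $\tau=\min\{\tau',\tau^\circ\}$, where $\tau'$ uses only the dyadic pairs. Let $Y'$ be the process $Y$ for those pairs. On $\{\tau'<\infty\}$ we have $\tau=\tau'$, and the integrated loss there is
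\[
\E\Big[\tfrac12\big((Y'_{s_1})^+\big)^2+\int_0^{s_1}(Y'_{s_1}-Y'_s)\,ds\Big].
\]
This tends to $0$ as $i_0\to\infty$, by the two estimates that make $\Lambda_1$ finite. On $\{\tau'=\infty\}$,
\[
\ell(\tau,\nu)\le(1+\varepsilon)\,\underline\ell(\tau^\circ,\nu)+s_1\one_{\{\nu>-s_1/\varepsilon\}}+\nu\one_{\{\nu>s_N\}}.
\]
That event implies $\nu+W_{s_1}/s_1\le s_1^{-2/3}$. So the middle term integrates to $O(s_1^{1/3}+s_1^2/\varepsilon)$, and for fixed $s_1$ the integral of the last term tends to $0$ as $N\to\infty$. Choosing $i_0$, then $N$, then $R$ large gives $\Lambda_1(\cS)\le(1+\varepsilon)\underline\kappa_R+\varepsilon$.
\end{proof}

A schedule $\cS$ and a number $\delta>0$ define the following \emph{ratchet policy}. Let $\hat\theta_t$ solve $\nabla\Psi(\hat\theta_t)=\bar\phi_t$, where $\bar\phi_t$ is the mean of $\phi$ over the days completed by time $t$. A fixed default is used if there is no solution in $\Theta$. The policy keeps a limit $L$, initially $0$. A \emph{proposal} $L'$ replaces $L$ by $\max\{L,\min\{L',T\}\}$. Put $t_0=\log^5T$ and $t_1=\sqrt T$, and round all times up to whole days.
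\begin{enumerate}
\item At each time $t=2^it_0\le t_1$, $i\ge0$, propose $y^*(\hat\theta_t)-(\log^2T)/\sqrt t$.
\item At time $t_1$, compute finite differences with step $T^{-1/8}$ around $(\hat\theta_{t_1},y^*(\hat\theta_{t_1}))$. Let $\hat H$ be the second difference quotient of $g$ in $y$, and let $\hat D$ be the vector of first difference quotients of $y^*(\cdot)$. Set
\[
\hat\sigma=\max\big\{(\hat D^\top I(\hat\theta_{t_1})^{-1}\hat D)^{1/2},\,\delta\big\},\qquad \hat n=(\hat H\hat\sigma T/p)^{2/3}.
\]
\item For each $(s,b)\in\cS$ with $s\hat n>t_1$, propose $y^*(\hat\theta_t)-b\hat\sigma/\sqrt{\hat n}$ at time $t=s\hat n$. Skip this step if the estimates are undefined or $\hat H\notin(0,\infty)$.
\item After each proposal and at each time $2^it_0$, switch to a rule attaining \eqref{eq:acoe} at $(\hat\theta_t,L)$, selected measurably. Before $t_0$, or if that pair is unstable, use $u=L$.
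\end{enumerate}

\begin{prop}
\label{prop:upper}
Let $(\theta,p)$ be regular and $\bar\sigma=\max\{\sigma,\delta\}$. The ratchet policy satisfies
\[
\limsup_{T\to\infty}T^{-1/3}\Reg_T\le(p^2H\bar\sigma^4)^{1/3}\,\Lambda_{\sigma/\bar\sigma}(\cS).
\]
\end{prop}

\begin{proof}
\emph{Estimation.} The sample means of $\phi$ form a reverse martingale with exponential moments, and $\nabla\Psi$ is injective with a smooth local inverse. Doob's inequality and a Chernoff bound give, for all sufficiently small $a>0$,
\begin{equation}
\label{eq:tail}
\Prob\Big(\sup_{s\ge t}|\hat\theta_s-\theta|>a\Big)\le Ce^{-cta^2}.
\end{equation}
Let $\cE_t$ be the event that $|\hat\theta_s-\theta|\le(\log T)/\sqrt s$ for all $s\in[t_0,t]$. Then $\Prob(\cE_T^c)$ decays faster than any power of $T$. Since $u_t\le T$, the second moment of the total cost is at most polynomial in $T$. So $\cE_T^c$ contributes $o(1)$ to the expected cost.

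Let $L_t$ be the limit in period $t$. By \eqref{eq:ystar}, on $\cE_t$ every pair $(\hat\theta,L)$ adopted between $t_0$ and $t$ is within a deterministic $o(1)$ of $(\theta,y^*)$. On $\cE_{t_1}$ the estimation error is $o(T^{-1/8})$. Hence $\hat H\to H$, $\hat\sigma\to\bar\sigma$ and $\hat n/n\to1$ uniformly on that event, where $n=(H\bar\sigma T/p)^{2/3}$.

\emph{Control.} The first $t_0$ periods cost at most a power of $\log T$. From then until $\cE_t$ first fails, every rule used lies in the class $\cA$ attached to $(\theta,y^*)$. By \eqref{eq:drift}, the maximum of $\cV(x_t)$ over this time has mean at most $CTe^{Ct_0}$. So the maximum of $\jb{x_t}^{r+1}$ has mean at most a power of $\log T$.

The rule changes $O(\log T)$ times. Telescope the equations for $(g^\alpha,v^\alpha)$ between changes. Up to a power of $\log T$, the expected stage costs then add up to the expected sum of $g^\alpha(\theta,L_t)$, where $\alpha$ is the rule in force. Now apply \eqref{eq:plug}, whose last term sums to $O(\log^3T)$. Use also $y_T\le L_T$ and
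\[
(L_t-y^*)^2\le(L_T-y^*)^2+2|L_t-y^*|\,(L_T-L_t).
\]
Together with Theorem~\ref{thm:known}, this gives
\begin{equation}
\label{eq:up}
\Reg_T\le(1+o(1))\,\E\Big[\frac{HT}2(L_T-y^*)^2+p\sum_{t=1}^T(L_T-L_t);\ \cE_T\Big]+O(\log^CT).
\end{equation}

\emph{Scaling.} Put $\hat Y_s=\sqrt{\hat n}\,(L_{\lceil s\hat n\rceil}-y^*)/\hat\sigma$, with $L_t=L_T$ for $t>T$. Since $HT\bar\sigma^2/n=p\bar\sigma\sqrt n=(p^2H\bar\sigma^4T)^{1/3}$, the random variable in \eqref{eq:up} equals
\begin{equation}
\label{eq:scaled}
(1+o(1))\,(p^2H\bar\sigma^4T)^{1/3}\Big[\tfrac12\hat Y_\infty^2+\int_0^\infty(\hat Y_\infty-\hat Y_s)\,ds\Big].
\end{equation}
All remaining estimates are taken on $\cE_T$. On this scale the proposals of step 1 tend uniformly to $-\infty$. The proposal for $(s,b)$ is $\Xi_s-b$, where $\Xi_s=\sqrt{\hat n}\,(y^*(\hat\theta_{s\hat n})-y^*)/\hat\sigma$. By Donsker's theorem and \eqref{eq:ystar}, $\Xi_s$ converges in finite-dimensional law to $(\sigma/\bar\sigma)W_s/s$. By \eqref{eq:tail}, $\sqrt s\,\Xi_s$ has Gaussian tails, uniformly in $T$ and in the reviews that take place.

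Because $\sqrt s\,b=s^{-1/6}$ at the dyadic reviews, their proposals tend to $-\infty$ as $s\to0$, with summable tail bounds. Thus $\hat Y_s$ converges in law to $Y_s$, for $s=\infty$ and for each $s>0$ that is not a review time. Its fourth moments are bounded uniformly for $s\ge s_*$, for any fixed $s_*>0$.

It remains to control small $s$. For $5t_1/n\le s\le s_*$ with $s_*$ small, a dyadic review in $[s/4,s/2)$ gives $\E\hat Y_s^-\le Cs^{-2/3}$. By step 1, the integral of $\hat Y_s^-$ over $s\le5t_1/n$ is at most $Cn^{-1/2}(t_0+\sqrt{t_1}\log^2T)=o(1)$. So the interval $[0,s_*]$ contributes at most $Cs_*^{1/3}+o(1)$ to the expected integral in \eqref{eq:scaled}. The integrand vanishes after the last review. The expectation of the bracket therefore tends to $\Lambda_{\sigma/\bar\sigma}(\cS)$.
\end{proof}

We can now show that no other design improves on ratchet policies.

\begin{thm}
\label{thm:learn}
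Assume (A1)--(A3) and one peak charge $P=pT$, with any $K\ge0$ and any periodic TOU prices. At regular pairs, and hence almost everywhere, put $\gamma=(p^2H\sigma^4)^{1/3}$. Let $\kappa$ be the constant in \eqref{eq:kappa}.
\begin{itemize}
\item[(i)] There are policies, depending on $T$ and $p$ but not on $\theta$, such that for almost every $(\theta,p)$,
\[
\limsup_{T\to\infty}T^{-1/3}\Reg_T\le\kappa\gamma .
\]
\item[(ii)] Fix $p$ and any sequence of policies that do not depend on $\theta$. For almost every $\theta$ such that $(\theta,p)$ is regular,
\[
\limsup_{T\to\infty}T^{-1/3}\Reg_T\ge\kappa\gamma .
\]
Moreover, at every regular pair,
\[
\lim_{Z\to\infty}\ \liminf_{T\to\infty}\ \sup_{|\theta'-\theta|\le ZT^{-1/3}}T^{-1/3}\Reg_T(\theta')\ge\kappa\gamma .
\]
\end{itemize}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:known}, we may replace $\Reg_T$ by $J_T-T\Gamma$, which is measurable in the parameters.

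(i) Choose schedules $\cS_i$ with $\Lambda_1(\cS_i)\to\kappa$. Then choose $\delta_i\to0$ with $\delta_i^{4/3}\Lambda_0(\cS_i)\to0$. Let $\beta_i(\theta,p)$ be the bound in Proposition~\ref{prop:upper} for the $i$th ratchet policy. Then $\beta_i\to\kappa\gamma$ at every regular pair, whether $\sigma>0$ or $\sigma=0$.

Fix a probability measure on the pairs that is equivalent to Lebesgue measure. Choose increasing $T_i$ such that, outside a set of measure $2^{-i}$, the $i$th policy has $T^{-1/3}\Reg_T\le\beta_i+1/i$ for all $T\ge T_i$. Use that policy when $T_i\le T<T_{i+1}$. The Borel--Cantelli lemma gives (i).

(ii) Fix a regular pair with $\sigma>0$, since the claims are trivial when $\sigma=0$. Take $e\in\R^d$ with $e^\top Ie=1$ and $\sigma_e=D\cdot e>0$. The largest possible value of $\sigma_e$ is $\sigma$. Put
\[
n=(H\sigma_eT/p)^{2/3},\qquad \gamma_e=(p^2H\sigma_e^4)^{1/3},\qquad \theta_\zeta=\theta+\zeta e/\sqrt n,\qquad \tilde y_t=\sqrt n\,(y_t-y^*)/\sigma_e .
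\]
Then $p\sigma_e\sqrt n=HT\sigma_e^2/n=\gamma_eT^{1/3}$. Fix a grid and numbers $Z>R>0$.

\emph{Slicing the peak.} For $w\in\R$, let $\tau_w=(t-1)/n$, where $t$ is the first period with $\tilde y_t>w$. Put $\tau_w=\infty$ if there is no such period. Then
\[
p\sum_{t=1}^T(y_T-y_t)=\gamma_eT^{1/3}\int_\R\tau_w\one_{\{\tau_w<\infty\}}\,dw .
\]
By \eqref{eq:quad} and the last claim of Proposition~\ref{prop:reg}, uniformly in $|\zeta|\le Z$ and in $y_t$,
\[
\frac{n\,\Delta_{\theta_\zeta}(y_t)}{H\sigma_e^2}+o(1)\ \ge\ \tfrac12\min\{(\tilde y_t-\zeta)^2,R^2\}
=\int_{-R}^R\big(\nu^-\one_{\{\tilde y_t>\zeta-\nu\}}+\nu^+\one_{\{\tilde y_t\le\zeta-\nu\}}\big)\,d\nu .
\]
Insert both displays into \eqref{eq:dec} at $\theta_\zeta$, and divide by $\gamma_eT^{1/3}$. The level $w=\zeta-\nu$ contributes $\nu^+$ if $\tau_w=\infty$. Otherwise it contributes at least
\[
(1-\varepsilon)\tau_w+\nu^-(1-n\tau_w/T)\ge(1-\varepsilon-Rn/T)\,\ell(\tau_w,\nu).
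\]
Now $n/T\to0$, $\varepsilon$ is arbitrary, $\ell\ge\underline\ell$, and $\underline\ell$ is bounded for $|\nu|\le R$. Hence, uniformly in $|\zeta|\le Z$,
\begin{equation}
\label{eq:slice}
\frac{\Reg_T(\theta_\zeta)}{\gamma_eT^{1/3}}\ge\Phi_T(\zeta)-o(1),\qquad
\Phi_T(\zeta)=\int_{-R}^R\E_{\theta_\zeta}\,\underline\ell(\tau_{\zeta-\nu},\nu)\,d\nu\le C.
\end{equation}

\emph{Each slice is a grid test in the limit.} We claim that for fixed $w$,
\begin{equation}
\label{eq:limit}
\liminf_{T\to\infty}\int_{-R}^R\E_{\theta_{w+\nu}}\,\underline\ell(\tau_w,\nu)\,d\nu\ge\underline\kappa_R .
\end{equation}
Let $X_s^T$ be the sum of $n^{-1/2}e\cdot(\phi(\mathbf q)-\nabla\Psi(\theta_w))$ over the first $\lceil sn/m\rceil$ days. Let $\iota$ be the first index $j\ge1$ with $\tau_w\le s_j$, or $N+1$ if there is none. Pass to a subsequence that attains the lower limit and along which $(\iota,X^T_{s_1},\dots,X^T_{s_N})$ converges in law under $\theta_w$. By the central limit theorem, the limit of $X^T$ is a standard Brownian motion on the grid.

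The events $\{\iota=i\}$, $i\le j$, depend only on the seed and the first $\lfloor s_jn\rfloor$ loads. Together with $X^T_{s_1},\dots,X^T_{s_j}$, they are independent of the later increments. Independence is preserved in the limit, so the limit of $\iota$ is a grid test.

On the first $\lceil s_Nn/m\rceil$ days, the likelihood ratio of $\theta_{w+\nu}$ to $\theta_w$ is $\exp(\nu X^T_{s_N}-\nu^2s_N/2+o(1))$. These ratios are bounded in $L^2$, and their limit is the likelihood ratio of $\Prob_\nu$ to $\Prob_0$. So each expectation in \eqref{eq:limit} tends to the risk of the limiting test under $\Prob_\nu$. Bounded convergence proves \eqref{eq:limit}.

\emph{Averaging.} Substitute $w=\zeta-\nu$, keep only $|w|\le Z-R$, and apply Fatou's lemma:
\begin{equation}
\label{eq:avg}
\liminf_{T\to\infty}\frac1{2Z}\int_{-Z}^Z\Phi_T(\zeta)\,d\zeta\ge(1-R/Z)\,\underline\kappa_R .
\end{equation}
Taking $\sigma_e=\sigma$, the last claim of (ii) follows from \eqref{eq:slice}, \eqref{eq:avg} and Proposition~\ref{prop:kappa}.

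Suppose the first claim of (ii) fails. Then there are $\beta>0$, $T_0$ and a set $E$ of regular parameters, of positive measure, on which $\kappa\gamma>\beta$ and $\Reg_T\le\beta T^{1/3}$ for all $T\ge T_0$. By the Lebesgue density theorem and Fubini's theorem, some $\theta\in E$ is a density point of $E$ along every line through it with rational direction. Choose $e$ along such a line with $\kappa\gamma_e>\beta$. Then choose the grid, $R$ and $Z$ so that $(1-R/Z)\underline\kappa_R>\beta/\gamma_e$.

We have $\theta_\zeta\in E$ for all $\zeta\in[-Z,Z]$ outside a set of measure $o(1)$. For those $\zeta$, \eqref{eq:slice} gives $\Phi_T(\zeta)\le\beta/\gamma_e+o(1)$. Since $\Phi_T$ is bounded, this contradicts \eqref{eq:avg}.
\end{proof}

The coefficient $\kappa\gamma$ is positive exactly when $D\ne0$. The next example checks this for the cost structure used in the simulations of \cite{konda}.

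\begin{ex}[Gamma Loads]
\label{ex:gamma}
Take $K=0$, a constant energy price $a$, and penalties $h_t(x)=b_t(x^+)^2+d_t(x^-)^2$ with $b_t,d_t>0$. Let the loads be gamma with shapes above $2$ and unknown rates. In steady state the energy cost is $a\mu/m$ per period, whatever the limit. Multiplying the loads and the limit by $\lambda$ multiplies the optimal average penalty by $\lambda^2$.

Hence the best limit for the scaled loads at price $p$ is $\lambda$ times the best limit for the original loads at price $p/\lambda$. Minimizers are nonincreasing in the price, so this is at least $\lambda y^*$ for $\lambda>1$. By \eqref{eq:ystar}, $D\ne0$ at every regular pair. The optimal regret therefore has exact order $T^{1/3}$, in the sense of Theorem~\ref{thm:learn}, for almost every instance of this example.
\end{ex}

\begin{rem*}
The $T^{1/3}$ term comes entirely from the demand limit. Suppose that, at a regular pair, the controller is told the single number $y^*$ and sets $L=y^*$ from time $t_0$ on. The derivation of \eqref{eq:up} then bounds its regret by a power of $\log T$, although it must still learn the whole operating rule.
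\end{rem*}

\section{Conclusion}
\label{sec:conc}

Under the assumptions of Section~\ref{sec:model}, the dependence of the optimal policy on the running peaks is worth only a bounded amount. Fixed demand limits suffice, even with setup costs and overlapping charges (Theorem~\ref{thm:known}). The larger cost is that of choosing the limit from data. For one charge and an exponential family of loads, Theorem~\ref{thm:learn} gives its $T^{1/3}$ coefficient for almost every instance. The facility and its tariff enter only through $p$, $H$ and $\sigma$, and the same review schedules serve every facility after rescaling. These results are asymptotic, and we have not computed the additive constants or the numerical value of $\kappa$. We leave open the sharp regret for several peak charges and the extension to correlated loads.

\begin{thebibliography}{99}

\bibitem{konda}
R.~Konda, J.~Prescott, V.~Chandan, J.~Crossno, B.~Pollard, D.~Walsh, R.~Bohonek, and J.~R. Marden, ``Efficient industrial refrigeration scheduling with peak pricing,'' arXiv:2405.20433, 2024.

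\bibitem{shah}
V.~Shah, Y.~John, E.~Freifeld, L.~Y. Chen, and J.~R. Marden, ``Cooling under convexity: An inventory control perspective on industrial refrigeration,'' arXiv:2510.03448, 2025.

\bibitem{lchen}
L.~Y. Chen, V.~Shah, D.~Walsh, and J.~R. Marden, ``Holding the cold: Retention-aware inventory control for industrial refrigeration,'' arXiv:2610.06601, 2026.

\bibitem{scarf}
H.~Scarf, ``The optimality of $(S,s)$ policies in the dynamic inventory problem,'' in {\em Mathematical Methods in the Social Sciences}. Stanford University Press, 1960.

\bibitem{jones}
M.~Jones and M.~M. Peet, ``Solving dynamic programming with supremum terms in the objective and application to optimal battery scheduling for electricity consumers subject to demand charges,'' in {\em IEEE Conference on Decision and Control}, 2017.

\bibitem{risbeck}
M.~J. Risbeck and J.~B. Rawlings, ``Economic model predictive control for time-varying cost and peak demand charge optimization,'' {\em IEEE Transactions on Automatic Control}, vol.~65, no.~7, 2020.

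\bibitem{carmona}
R.~Carmona and X.~Cui, ``A singular control problem for data center electricity cost minimization,'' arXiv:2608.09794, 2026.

\bibitem{bibbens}
J.~Bibbens, A.~Lechowicz, N.~Christianson, B.~Sun, and M.~Hajiesmaili, ``Peak-aware one-way trading: Competitive and learning-augmented algorithms for energy procurement,'' arXiv:2610.31447, 2026.

\bibitem{angelus}
A.~Angelus and E.~L. Porteus, ``Simultaneous capacity and production management of short-life-cycle, produce-to-stock goods under stochastic demand,'' {\em Management Science}, vol.~48, no.~3, 2002.

\bibitem{fz}
A.~Federgruen and P.~Zipkin, ``An inventory model with limited production capacity and uncertain demands I. The average-cost criterion,'' {\em Mathematics of Operations Research}, vol.~11, no.~2, 1986.

\bibitem{chenlam}
S.~Chen and M.~Lambrecht, ``X--Y band and modified $(s,S)$ policy,'' {\em Operations Research}, vol.~44, no.~6, 1996.

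\bibitem{rossi}
R.~Rossi, Z.~Chen, and S.~A. Tarim, ``On the stochastic inventory problem under order capacity constraints,'' arXiv:2307.00942, 2023.

\bibitem{besbes}
O.~Besbes and A.~Muharremoglu, ``On implications of demand censoring in the newsvendor problem,'' {\em Management Science}, vol.~59, no.~6, 2013.

\bibitem{asgari}
K.~Asgari and M.~J. Neely, ``Optimal regret for online storage control via cumulative policies,'' arXiv:2609.21262, 2026.

\bibitem{qi}
A.~Qi, H.-S. Ahn, and A.~Sinha, ``Capacity investment with demand learning,'' {\em Operations Research}, vol.~65, no.~1, 2017.

\bibitem{nchen}
N.~Chen, ``Multi-armed bandit requiring monotone arm sequences,'' in {\em Advances in Neural Information Processing Systems}, 2021.

\bibitem{hm}
M.~Hairer and J.~C. Mattingly, ``Yet another look at Harris' ergodic theorem for Markov chains,'' in {\em Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.

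\bibitem{shen}
Y.~Shen, W.~Stannat, and K.~Obermayer, ``Risk-sensitive Markov control processes,'' {\em SIAM Journal on Control and Optimization}, vol.~51, no.~5, 2013.

\bibitem{pindyck}
R.~S. Pindyck, ``Irreversible investment, capacity choice, and the value of the firm,'' {\em American Economic Review}, vol.~78, no.~5, 1988.

\bibitem{anscombe}
F.~J. Anscombe, ``Sequential medical trials,'' {\em Journal of the American Statistical Association}, vol.~58, 1963.

\bibitem{vdv}
A.~W. van der Vaart, {\em Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{hirano}
K.~Hirano and J.~R. Porter, ``Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits,'' arXiv:2302.03117, 2023.

\bibitem{evans}
L.~C. Evans and R.~F. Gariepy, {\em Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\end{thebibliography}
\end{document}
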